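# Propagation and Pinning of Optimal Actions in Kernel Policy Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient with Gaussian exploration improves actions locally, so a state can be trapped at an inferior local maximum of its Q-function. When the policy belongs to a reproducing kernel Hilbert space (RKHS), however, neighboring states are coupled. We ask whether the best action, once found in one region, spreads to the trapped states. For Matérn kernels the answer depends on weight decay, even decay that tends to zero. (i) With vanishing decay, limiting value functions are Lipschitz. On any connected region where the greedy action is unique and nondegenerate, their Bellman residual vanishes everywhere or nowhere. (ii) With an additional vanishing action penalty, the algorithm attains the optimal value almost surely if each such region contains an arbitrarily small patch where the Q-function is unimodal. (iii) Without decay, the interface between two modes can be pinned. We construct a problem whose only critical point is the optimal policy, but on which the algorithm retains almost all of its initial suboptimality forever.

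## I. Introduction

Policy gradient methods [1] solve Markov decision processes (MDPs) by stochastic ascent on the expected cumulative reward. In continuous spaces it is common to draw actions from a Gaussian distribution and learn its mean. Taking the mean from an RKHS [2] avoids committing to a finite parametrization. Paternain, Bazerque, Small and Ribeiro [3] constructed unbiased gradient estimates for this setting and proved that the gradient tends to zero with probability one.

This leaves open the quality of the learned policy. The main difficulty is that the Q-function may have several local maxima in the action [4]. Global guarantees for policy gradient have followed three routes. The first excludes suboptimal stationary points through the structure of the policy improvement step, and obtains rates from gradient domination [5]. The second bounds suboptimality up to a compatible approximation error [6]. For Gaussian policies it typically requires a uniformly positive Fisher operator [7], which an infinite-dimensional RKHS does not provide. The third lets the learner compare distant actions at the same state, using softmax densities [8], [9] or a separate sampling distribution [10]. None of these explains how a Gaussian policy of fixed variance could leave an inferior mode.

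A kernel policy offers another possibility. If it uses a good mode in one region and a poor mode in the next, continuity forces a transition layer between them, and moving that layer increases the reward. *Does kernel policy gradient keep moving the layer until it is in the right place?* We answer this question for Matérn kernels. Our contributions are:

- **(i)** With vanishing weight decay, limiting policies switch only between equally valuable actions, and optimality of the action propagates through connected regions (Theorem 1).
- **(ii)** This gives almost sure global optimality for a class of MDPs whose Q-functions can have arbitrarily many local maxima outside an arbitrarily small set of states (Theorem 2).
- **(iii)** Without weight decay, the algorithm fails on a problem in that class (Theorem 3). This includes the algorithm of [3]. The example violates every gradient domination inequality, so (ii) cannot be derived from one.

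To obtain propagation [cf. (i) and (ii)], we test the gradient against deformations of the state space. Such inner variations underlie the Weierstrass–Erdmann corner conditions [11] and the limiting interface conditions of phase-field models [12]. Invasion by the better phase is classical for bistable reaction–diffusion equations [13]. We control the decay term with a stochastic version of Struwe's monotonicity trick [14].

The intuition for pinning [cf. (iii)] is that an unregularized layer sharpens, and a sharp layer is expensive to move in the RKHS norm. We prove a law of dry friction: advancing an interface costs a fixed amount of dissipation per unit distance, however slowly it moves. Frozen interfaces are known in viscoelastic models without surface energy [15]. Here the kernel couples all states, and the proof must control every spatial scale. Our results are also consistent with the empirical finding that weight decay helps preserve plasticity [16].

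## II. Problem Formulation

Let the state space be the torus $\mathcal S=\mathbb R^d/\mathbb Z^d$ and the action space be $\mathbb R^p$. Write $r(s,a)$ for the reward, $P(s'|s,a)$ for the transition density and $P_0$ for the initial density. Actions are drawn as $a_t\sim\mathcal N(h(s_t),\Sigma)$ with $\Sigma\succ0$ fixed. For $\gamma\in(0,1)$, the objective is

$$U(h)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big]. \tag{1}$$

**Assumption 1.** The functions $r$ and $P$ are measurable and are smooth in the state variables. They and each of their state derivatives are bounded uniformly in $a$. The density $P_0$ is smooth and positive.

Fix an integer $m>d/2$ and put $L=(1-\Delta)^m$. Policies belong to the Sobolev space $\mathcal H=H^m(\mathcal S;\mathbb R^p)$ with inner product

$$\langle f,g\rangle=\int f\cdot Lg=\sum_{|\alpha|\le m}c_\alpha\int\partial^\alpha f\cdot\partial^\alpha g, \tag{2}$$

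where the $c_\alpha$ are positive integers. This is the RKHS of the periodic Matérn kernel $\kappa$, the Green's function of $L$. We write $\|\cdot\|$ for its norm and $\|\cdot\|_2$ for the $L^2$ norm.

A bar denotes convolution in the action with $\mathcal N(0,\Sigma)$. For $|V|\le\sup|r|/(1-\gamma)$, define

$$q_V(s,a)=\bar r(s,a)+\gamma\int\bar P(s'|s,a)V(s')\,ds'. \tag{3}$$

Let $V_h$ be the value function of $h$. Then $q_h:=q_{V_h}$ is its smoothed Q-function, $V_h(s)=q_h(s,h(s))$, and $U(h)=\int P_0V_h$. Let $V^*$ be the unique bounded solution of $V=\sup_a q_V(\cdot,a)$. The number $U^*=\int P_0V^*$ is the supremum of $U$ over all measurable means.

Let $\rho_h$ be the sum over $t$ of $\gamma^t$ times the density of $s_t$. The policy gradient formula [1]–[3] reads

$$\langle\nabla U(h),f\rangle=\int\mu_h\cdot f,\qquad \mu_h(s)=\rho_h(s)\nabla_a q_h(s,h(s)). \tag{4}$$

Equivalently, $L\nabla U(h)=\mu_h$. Uniform bounds on $q_V$ and $\rho_h$ are collected in Lemma 4 in the Appendix.

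**Definition 1.** A state $s$ is *regular* for $V$ if there are $\theta\in\mathbb R^p$ and $c>0$ such that

$$q_V(s,\theta)-q_V(s,a)\ge c\min\{1,|a-\theta|^2\}\quad\text{for all }a. \tag{5}$$

The set of regular states is denoted by $\mathcal R(V)$.

This set is open by Lemma 5. Condition (5) allows any number of inferior local maxima.

## III. Policy Gradient with Vanishing Weight Decay

Let $\hat g_k$ be a conditionally unbiased estimate of $\nabla U(h_k)$. We require its conditional second moment to be bounded by a *basic constant*, meaning one that depends only on a bound for $|r|$ and on $\gamma$, $\Sigma$ and $\kappa$. The estimator of [3, Algorithm 2] qualifies once the factor $1-\gamma$ is removed from its estimate of $Q$. Keeping that factor only rescales the gradient.

For $k\ge1$, put $l_k=\log(k+2)$ and

$$\eta_k=\eta_0k^{-4/5},\qquad\lambda_k=\lambda_0k^{-1/10},\qquad\tau_k=\tau_0/l_k. \tag{6}$$

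Throughout, $\lambda_0,\tau_0\in[0,1]$, and $\eta_0\in(0,1]$ is below a basic constant determined in Lemma 1. Starting from $h_1=0$, draw independent uniform states $x_k$ and update

$$h_{k+1}=h_k+\eta_k\big(\hat g_k-\lambda_kh_k-\tau_kh_k(x_k)\kappa(x_k,\cdot)\big)+b_k. \tag{7}$$

The term $\lambda_kh_k$ is the usual weight decay of online kernel learning [17]. The term in $\tau_k$ penalizes large actions. The error $b_k$ may depend on all samples drawn so far and satisfies $\|b_k\|\le\eta_k^{3/2}$, which allows dictionary pruning as in [3]. With $\lambda_0=\tau_0=0$ and $b_k=0$, the update is [3, Algorithm 3].

**Theorem 1.** *Let Assumption 1 hold and let $\lambda_0>0$. Almost surely there is a set of iterations $\mathcal K$ with $\sum_{k\notin\mathcal K}(kl_k)^{-1}<\infty$ such that every weak $L^2$ limit point $V$ of $(V_{h_k})_{k\in\mathcal K}$ has the following properties.*

*(a) $V$ is Lipschitz.*

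*(b) On each connected component of $\mathcal R(V)$, the Bellman residual $g=\sup_a q_V(\cdot,a)-V$ is either identically zero or strictly positive.*

The proof is given in Section IV. Since $\sum_k(kl_k)^{-1}=\infty$, the set $\mathcal K$ has full density for these weights.

Part (a) constrains switching surfaces. Suppose that $h_k\to h_\infty$ almost everywhere along the subsequence. Then $V(s)=q_V(s,h_\infty(s))$ almost everywhere by Lemma 4. If $h_\infty$ jumps from $a^-$ to $a^+$ across a surface at $s$, continuity of $V$ forces

$$q_V(s,a^-)=q_V(s,a^+).$$

Part (b) says that being greedy at one state of a component implies being greedy throughout it. It therefore suffices for the problem to be easy somewhere.

**Assumption 2.** There are an open set $O\subset\mathcal S$ and a continuous function $\omega:[0,\infty)\to[0,\infty)$, positive away from zero, such that the following hold.

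(a) For every $h\in\mathcal H$ and $s\in O$, there is $\theta_h(s)$ with

$$(\theta_h(s)-a)\cdot\nabla_a q_h(s,a)\ge\omega(|\theta_h(s)-a|)\quad\text{for all }a. \tag{8}$$

(b) For every $V$ in the weak closure of $\{V_h:h\in\mathcal H\}$, the components of $\mathcal R(V)$ that meet $O$ have dense union in $\mathcal S$.

If every state is regular, (b) holds for any nonempty $O$. The assumption also permits discontinuous optimal policies, provided each region between switching surfaces meets $O$.

When transitions do not depend on the action, Assumption 2 concerns $\bar r$ alone. For a controlled example, let $\bar r$ satisfy (5) everywhere and (8) on $O$. Let the transitions be independent of the action on $O$, and sufficiently close in total variation to an action-independent kernel elsewhere.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\lambda_0,\tau_0>0$. Then $U(h_k)\to U^*$ almost surely. If $\lambda_0>0$ and $\tau_0=0$, the same conclusion holds almost surely on the event that $(h_k)$ is bounded in $L^2(O)$.*

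The proof is also given in Section IV. Convergence here is along the whole sequence, and no optimal policy is assumed to belong to $\mathcal H$.

## IV. Convergence Analysis with Weight Decay

Define the regularized objective, its gradient and its gap by

$$F_k(h)=U(h)-\tfrac{\lambda_k}2\|h\|^2-\tfrac{\tau_k}2\|h\|_2^2,\qquad e_k=\nabla F_k(h_k),\qquad Z_k=U^*-F_k(h_k).$$

Thus $Z_k\ge0$ and

$$e_k=\nabla U(h_k)-\lambda_kh_k-\tau_kL^{-1}h_k. \tag{9}$$

Lowering a penalty raises $F_k$, which is bounded above. Hence the penalties cannot remain large while their coefficients decrease. The next lemma makes this precise, and it also covers $\lambda_0=0$.

**Lemma 1.** *The sequence $Z_k$ converges almost surely. For a basic constant $C$,*

$$\sup_k\mathbb EZ_k+\mathbb E\sum_k\Big(\eta_k\|e_k\|^2+\frac{\lambda_k\|h_k\|^2}{k}+\frac{\tau_k\|h_k\|_2^2}{kl_k}\Big)\le C\big(U^*-U(0)+\eta_0^2\big). \tag{10}$$

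*Proof.* Let $\mathbb E_k$ denote expectation given the past. Write (7) as $h_{k+1}-h_k=\eta_k(e_k+\xi_k)+b_k$. Then

$$\mathbb E_k\xi_k=0,\qquad \mathbb E_k\|\xi_k\|^2\le C(1+\tau_k^2\|h_k\|_2^2)\le C(1+Z_k). \tag{11}$$

By Lemma 4, $\nabla F_k$ is Lipschitz with a basic constant. Also, $\langle e_k,b_k\rangle\ge-\eta_k\|e_k\|^2/4-\eta_k^2$. For sufficiently small $\eta_0$, Taylor's inequality gives

$$\mathbb E_kF_k(h_{k+1})\ge F_k(h_k)+\tfrac12\eta_k\|e_k\|^2-C\eta_k^2(1+Z_k).$$

Put $d_k=F_{k+1}(h_{k+1})-F_k(h_{k+1})\ge0$. It follows that

$$\mathbb E_kZ_{k+1}\le(1+C\eta_k^2)Z_k+C\eta_k^2-\tfrac12\eta_k\|e_k\|^2-\mathbb E_kd_k.$$

Since $\sum_k\eta_k^2\le C\eta_0^2$, the almost-supermartingale theorem [18] shows that $Z_k$ converges. Taking expectations and summing bounds $\sup_k\mathbb EZ_k+\mathbb E\sum_k(\eta_k\|e_k\|^2+d_k)$ by the right side of (10). The remaining terms are bounded using

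$$\lambda_{k-1}-\lambda_k\ge\frac{\lambda_k}{10k},\qquad \tau_{k-1}-\tau_k\ge\frac{\tau_k}{(k+2)l_k}\qquad(k\ge2).\qquad\blacksquare$$

For the rest of this section let $\lambda_0>0$, and define

$$\delta_k=l_k\Big(\lambda_k(1+\|h_k\|^2)+\frac{\|e_k\|^2}{\lambda_k^2}\Big)+\tau_k(1+\|h_k\|_2^2). \tag{12}$$

Because $1/(k\lambda_k^2)$ is a constant multiple of $\eta_k$, Lemma 1 gives $\sum_k\delta_k/(kl_k)<\infty$ almost surely. Fix such a sample path on which $Z_k$ also converges. Choose $a_k\uparrow\infty$ with $\sum_ka_k\delta_k/(kl_k)<\infty$, and put $\mathcal K=\{k:a_k\delta_k\le1\}$. This set has the size required in Theorem 1, and $\delta_k\to0$ along it.

For a smooth vector field $v$ on $\mathcal S$, write $D_v=v\cdot\nabla$. The direction $D_vh$ transports the policy along $v$. It can be very large and need not belong to $\mathcal H$, so a small gradient alone does not control it. Weight decay supplies the missing estimate.

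**Lemma 2.** *If $\delta_k\le1$, then $\|\nabla U(h_k)\|\le3\sqrt{\delta_k}$ and*

$$\Big|\int\mu_{h_k}\cdot D_vh_k\Big|\le C\|v\|_{C^m}\sqrt{\delta_k}. \tag{13}$$

*Proof.* Drop the index $k$. The first claim follows from (9), (12) and $\|L^{-1}h\|\le\|h\|_2$.

Put $z=h+e/\lambda$. Then $\lambda Lz=\mu_h-\tau h\in L^2$, so $z\in H^{2m}\subset H^{m+1}$. Consequently,

$$\int\mu_h\cdot D_vh=\lambda\langle z,D_vz\rangle+\tau\int h\cdot D_vh+\int(\mu_h-\tau h)\cdot D_v(h-z).$$

Expand $\langle z,D_vz\rangle$ using (2). The only terms containing $m+1$ derivatives of $z$ have the form

$$\int\partial^\alpha z\cdot D_v\partial^\alpha z=-\tfrac12\int|\partial^\alpha z|^2\operatorname{div}v.$$

Hence $|\langle z,D_vz\rangle|\le C\|v\|_{C^m}\|z\|^2$, while $\lambda\|z\|^2\le C\delta$.

The second term equals $-\frac\tau2\int|h|^2\operatorname{div}v$ and is bounded by $C\|v\|_{C^1}\delta$. For the third, use $\|\mu_h-\tau h\|_2\le C$ and $\|D_v(h-z)\|_2\le C\|v\|_\infty\|e\|/\lambda$. ∎

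*Proof of Theorem 1.* Work along a subsequence of $\mathcal K$ with $V_{h_k}\rightharpoonup V$. Abbreviate subscripts $h_k$ to $k$. The chain rule in $H^1$ gives

$$-\int V_k\operatorname{div}v=\int v\cdot\nabla_sq_k(s,h_k(s))+\int\mu_k\cdot D_{v/\rho_k}h_k.$$

The fields $v/\rho_k$ are bounded in $C^m$ by Lemma 4, so the last term tends to zero by Lemma 2. Thus $|\int V\operatorname{div}v|\le C\int|v|$ for every smooth $v$. This proves (a).

Next, put $g_k=\sup_aq_k(\cdot,a)-V_k\ge0$. Since $q_k\to q_V$ uniformly, $g_k\rightharpoonup g$. In particular $g\ge0$, and $g$ is Lipschitz by (a).

Around a regular state, take the ball $B$ and the maximizers $\theta_k$ supplied by Lemma 5. Define

$$G_k(s,u)=q_k(s,\theta_k(s))-q_k(s,\theta_k(s)+u).$$

Both $G_k(s,0)$ and $\nabla_uG_k(s,0)$ vanish identically in $s$. Therefore $\nabla_sG_k$ vanishes to second order at $u=0$. The uniform derivative bounds and (5) imply

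$$|\nabla_sG_k(s,u)|\le C\min\{1,|u|^2\}\le\Lambda G_k(s,u) \tag{14}$$

for a constant $\Lambda$ independent of $k$.

On $B$ we have $g_k(s)=G_k(s,h_k(s)-\theta_k(s))$. For $v$ supported in $B$, the chain rule and (14) yield

$$\Big|\int g_k\operatorname{div}v\Big|\le\Lambda\int|v|g_k+\Big|\int\mu_k\cdot D_{v/\rho_k}h_k\Big|+\big|\langle\nabla U(h_k),D_{v/\rho_k}\theta_k\rangle\big|.$$

The functions $D_{v/\rho_k}\theta_k$ are bounded in $\mathcal H$, so the last two terms tend to zero by Lemma 2. In the limit, $|\nabla g|\le\Lambda g$ almost everywhere on $B$. Hence $\log(g+\zeta)$ is $\Lambda$-Lipschitz on $B$ for each $\zeta>0$. Letting $\zeta\to0$ gives

$$g(s)\le e^{\Lambda|s-s'|}g(s')\qquad(s,s'\in B).$$

The zero set of $g$ is therefore both open and closed in $\mathcal R(V)$. This proves (b). ∎

*Proof of Theorem 2.* Take a weak limit point $V$ as above and a component of $\mathcal R(V)$ that meets $O$. Choose the ball $B$ of Lemma 5 inside their intersection. The point $\theta_{h_k}(s)$ in (8) is the global maximizer, so it equals $\theta_k(s)$.

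Let $\varphi\ge0$ be smooth, nonzero and supported in $B$, and put $u_k=h_k-\theta_k$. Then $\|\varphi u_k\|\le C(1+\|h_k\|)$. Pairing (9) with $\varphi u_k$ gives

$$-\int\varphi\,\mu_k\cdot u_k+\tau_k\int\varphi\,h_k\cdot u_k\le C(\|e_k\|+\lambda_k\|h_k\|)(1+\|h_k\|)\le C\delta_k/l_k.$$

Using (8) and $h_k\cdot u_k\ge(|u_k|^2-|\theta_k|^2)/2$, we obtain

$$(\min P_0)\int\varphi\,\omega(|u_k|)+\frac{\tau_k}{2}\int\varphi|u_k|^2\le\frac{C(\tau_0+\delta_k)}{l_k}. \tag{15}$$

Thus $\int\varphi\,\omega(|u_k|)\to0$. Moreover, $\int\varphi|u_k|^2$ is bounded, by (15) if $\tau_0>0$ and by hypothesis otherwise. Since $\omega$ is bounded below on compact subsets of $(0,\infty)$, these facts imply that $u_k\to0$ in the measure $\varphi\,ds$. The bound $g_k\le C\min\{1,|u_k|^2\}$ now gives $\int\varphi g=0$.

By Theorem 1, $g$ vanishes on the whole component. Assumption 2(b) and continuity give $g\equiv0$, so $V=V^*$. Along the subsequence, $U(h_k)\to U^*$ and hence $Z_k\to0$. The whole sequence $Z_k$ converges, so its limit is zero. The theorem follows from $0\le U^*-U(h_k)\le Z_k$. ∎

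## V. Pinning without Weight Decay

Since $\lambda_k\to0$, one might expect weight decay to be only a convenience of the proof. It cannot be omitted, even if the action penalty is kept.

**Theorem 3.** *Let $d=p=1$, and fix any $m\ge1$, $\gamma$, $\Sigma$ and $\varepsilon\in(0,1/8]$. There is an MDP satisfying Assumptions 1 and 2 with the following properties.*

*(a) $U$ has exactly one critical point in $\mathcal H$, and that policy attains $U^*$.*

*(b) If $\lambda_0=0$, $\tau_0\in[0,1]$ and $\eta_0$ is sufficiently small, then with probability at least $1-\varepsilon$ the iterates converge uniformly to an inferior action on an arc of length at least $1-3\varepsilon$, and*

$$\liminf_{k\to\infty}\big(U^*-U(h_k)\big)\ge(1-5\varepsilon)\big(U^*-U(0)\big)>0. \tag{16}$$

The proof is given in Section VI. On the same MDP, with the same step sizes and any $\tau_0>0$, every $\lambda_0>0$ gives almost sure optimality by Theorem 2.

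When $\lambda_0=\tau_0=0$, Lemma 1 gives $\liminf_k\|\nabla U(h_k)\|=0$. The example therefore satisfies no inequality $U^*-U(h)\le\Psi(\|\nabla U(h)\|)$ with $\Psi(0+)=0$. It also shows that [3, Theorem 1] must be read as convergence of the gradient, which is what its proof addresses. The iterates need not converge to a critical point.

## VI. Analysis of Pinning

We first prove the deterministic friction law. It makes no assumption about the equation outside the arc $I$.

**Lemma 3.** *Let $d=p=1$ and let $I$ be an open arc of length at least $3/4$. Let $u:[0,\infty)\to\mathcal H$ be continuous and piecewise affine, with $\dot u(t)\in H^{2m}$. Suppose that $L\dot u=w(t,u)+f$ on $I$, where, for constants $c_0,C_0>0$,*

$$|w(t,y)|\le C_0|y|,\qquad y\,w(t,y)\le-c_0y^2+C_0y^4. \tag{17}$$

*Define*

$$\mathcal D=\|u(0)\|^2+\int_0^\infty\big(\|\dot u\|^2+\|f\|_{L^2(I)}^2\big)\,dt.$$

*There is $c_1=c_1(m,c_0,C_0)>0$ with the following property. If $0<\varepsilon\le1/8$ and $\mathcal D\le c_1\varepsilon$, then $u(t)\to0$ uniformly on the points of $I$ at distance at least $\varepsilon$ from its ends.*

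*Proof.* We find two points near which little dissipation occurs at any scale, and show that they shield the interval between them.

*Step 1: choosing the points.* Write $[u]^2=\sum_{i=0}^m\binom mi(\partial^iu)^2$. Let $\nu$ be the measure on $I$ with density

$$[u(0)]^2+\int_0^\infty([\dot u]^2+f^2)\,dt.$$

Its mass is at most $\mathcal D$. Let $\alpha>0$ be a small constant, fixed in Step 4. By the Hardy–Littlewood maximal inequality, the points $x$ with $\nu([x-R,x+R])>\alpha R$ for some $R$ have measure at most $C\mathcal D/\alpha$. Choose $c_1$ so that this is at most $\varepsilon/2$. We can then pick $x_-<x_+$ in $I$ outside this set, at distance less than $\varepsilon$ from the respective ends.

Divide $(x_-,x_+)$ into consecutive intervals $I_j$, $j\in\mathbb Z$. The interval $I_0$ is the middle half, and $I_{\pm j}$ has length $2^{-j-2}(x_+-x_-)$ for $j\ge1$. Let $R_j=|I_j|$, and let $I_j^*$ be the union of $I_j$ and its two neighbors. Then $R_0\ge1/4$ and

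$$\nu(I_j^*)\le C\alpha R_j. \tag{18}$$

Define

$$X(T)=\sup_jR_j^{2m-1}\Big(\sup_{t\le T}\int_{I_j}[u]^2+\int_0^T\!\!\int_{I_j}u^2\Big).$$

Each term is continuous in $T$, and the terms tend to zero locally uniformly as $|j|\to\infty$. Hence $X$ is finite and continuous. By (18), $X(0)\le C\alpha$. Fix $T$ and write $X=X(T)$.

*Step 2: the nonlinear term.* We claim that

$$\int_0^T\!\!\int_{I_j}u^4\le CX^2R_j^{1-2m}. \tag{19}$$

By symmetry, take $j\ge0$. Let $Y_i(t)$ be the $L^2(I_i^*)$ projection of $u(t)$ onto polynomials of degree less than $m$. Taylor's formula and orthogonality give, for $t\le T$,

$$\sup_{I_i^*}|u-Y_i|^2\le CX,\qquad\int_0^T\!\!\int_{I_i^*}\big(Y_i^2+(u-Y_i)^2\big)\le CXR_i^{1-2m}. \tag{20}$$

Put $W_0=Y_0$, $W_i=Y_i-Y_{i-1}$ for $i\ge1$, and $A_i(t)=\sup_{I_i}|W_i|$. By (20) and equivalence of norms on polynomials,

$$\sup_{t\le T}A_i^2\le CX,\qquad\int_0^TA_i^2\le CXR_i^{-2m}.$$

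For $i=0$, the first bound uses $u^2\le[u]^2$ and $R_0\ge1/4$. Thus $\|A_i\|_{L^4(0,T)}\le C\sqrt X\,R_i^{-m/2}$.

If $0\le i\le j$, the interval $I_j$ lies within distance $R_i$ of $I_i$. Since $W_i$ is a polynomial of degree less than $m$, it follows that $\sup_{I_j}|W_i|\le CA_i$. Summing a geometric series gives

$$\Big\|\sup_{I_j}|Y_j|\Big\|_{L^4(0,T)}\le C\sqrt X\sum_{i=0}^jR_i^{-m/2}\le C\sqrt X\,R_j^{-m/2}.$$

This bounds the contribution of $Y_j$ to (19). Multiplying the two estimates in (20) bounds that of $u-Y_j$.

*Step 3: a local energy inequality.* Fix $j$, write $R=R_j$, and let $\|\cdot\|_*$ be the norm of $L^2(I_j^*)$. Choose a cutoff $0\le\chi\le1$ supported in $I_j^*$ and equal to one on $I_j$, with $|\chi^{(n)}|\le CR^{-n}$ for $n\le m$.

Expand $\langle\dot u,\chi u\rangle$ using (2). In each term containing a derivative of $\chi$, integrate by parts to remove all derivatives from $u$. This gives

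$$\langle\dot u,\chi u\rangle=\frac12\frac d{dt}\int\chi[u]^2+E,$$

where $E$ is a linear combination of the integrals $\int u\,\chi^{(2i-n)}\partial^n\dot u$ with $1\le i\le m$ and $i\le n\le2i-1$.

Terms with $n\le m$ are bounded by $CR^{-m}\|u\|_*\|[\dot u]\|_*$. Those with $m<n<2m$ are bounded by $CR^{n-2m}\|u\|_*\|\partial^n\dot u\|_*$. For every $\zeta>0$, interpolation on an interval gives

$$R^{n-2m}\|\partial^n\dot u\|_*\le\zeta\|\partial^{2m}\dot u\|_*+C_\zeta R^{-m}\|\partial^m\dot u\|_*.$$

The same inequality absorbs the lower-order terms of $L$. Together with the equation and (17), it gives

$$\|\partial^{2m}\dot u\|_*\le C\big(\|u\|_*+\|f\|_*+R^{-m}\|[\dot u]\|_*\big).$$

Now use $\langle\dot u,\chi u\rangle=\int\chi u(w+f)$, condition (17) and Young's inequality. After renaming $\zeta$, we obtain

$$\frac12\frac d{dt}\int\chi[u]^2+c_0\int\chi u^2\le\int_{I_j^*}\Big(\zeta u^2+C_0u^4+C_\zeta\big(R^{-2m}[\dot u]^2+f^2\big)\Big). \tag{21}$$

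*Step 4: closing the estimate.* Integrate (21) up to any $t\le T$, multiply by $R^{2m-1}$, and take suprema over $t$ and $j$. By (18) and (19),

$$X\le C\zeta X+CX^2+C_\zeta\alpha.$$

Fixing $\zeta$ small gives $X(T)\le C_1(\alpha+X(T)^2)$ for every $T$. We may also assume that $X(0)\le C_1\alpha$. Choose $\alpha<1/(4C_1^2)$. The continuous function $X$ then cannot reach $2C_1\alpha$, so it is bounded on $[0,\infty)$.

Let $K\subset(x_-,x_+)$ be a compact interval. We have shown that $\int_0^\infty\!\int_Ku^2<\infty$ and that $u(t)$ is bounded in $H^1(K)$. Since also $\int_0^\infty\!\int_K\dot u^2<\infty$, both $\int_Ku(t)^2$ and its time derivative are integrable. Hence $\int_Ku(t)^2\to0$. The $H^1$ bound upgrades this to uniform convergence on $K$. ∎

We next construct a problem in which the available gain in reward is too small to overcome this friction.

*Proof of Theorem 3.* Let $P=P_0=1$ and $\phi(a)=e^{-a^2/2}$. For large $M$ and $\beta\in[0,1)$, consider

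$$\psi_\beta(a)=\bar\phi(a-M)+\beta\bar\phi(a).$$

We have $\psi_\beta(M/2+t)>\psi_\beta(M/2-t)$ for $t>0$. On $a\ge M/2$, the second summand tends to zero in $C^2$ as $M\to\infty$, uniformly in $\beta$. For large $M$, every $\psi_\beta$ therefore has a unique, nondegenerate global maximum near $M$. Since $\psi_\beta$ vanishes at infinity, it satisfies (5).

Similarly, $\psi:=\psi_{1-1/M}$ has a local maximum $a_M\to0$ with $\psi''(a_M)\le-c<0$, where $c$ is independent of $M$. The gap $\Gamma=\max\psi-\psi(a_M)$ is positive and tends to zero as $M\to\infty$. Assume $\Gamma\le1$.

Let $J$ be a closed arc of length $\varepsilon\Gamma$, with complement $I$. Choose a smooth function $\beta:\mathcal S\to[0,1-1/M]$ equal to $1-1/M$ on $I$ and to zero on an open subarc $O\subset J$. Set

$$r(s,a)=\phi(a+a_M-M)+\beta(s)\phi(a+a_M).$$

Then $0\le r\le2$ and $q_V(s,a)=\psi_{\beta(s)}(a+a_M)+\gamma\int V$. Every state is regular and (8) holds on $O$, so both assumptions are satisfied. On $I$, the action zero is a local maximum with gap $\Gamma$. Consequently,

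$$0<(1-\gamma)\big(U^*-U(0)\big)\le(1+2\varepsilon)\Gamma. \tag{22}$$

The global maximizer $\theta(s)$ is smooth, so it belongs to $\mathcal H$ and attains $U^*$. By (4), any critical point $h$ satisfies $\partial_a\bar r(s,h(s))=0$ everywhere. Thus $h=\theta$ on $O$. The set $\{h=\theta\}$ is closed by continuity and open by nondegeneracy, so it is the whole circle. This proves (a).

For (b), let $\lambda_0=0$. All constants below are independent of $M$, $J$ and $\eta_0$. By (10) and (11), $\mathbb E\|\xi_k\|^2\le C$. The tails

$$N_k=\sum_{j\ge k}(\eta_j\xi_j+b_j)$$

therefore exist and tend to zero almost surely. Moreover,

$$\mathbb E\|N_k\|^2\le C\sum_{j\ge k}\eta_j^2+2\Big(\sum_{j\ge k}\eta_j^{3/2}\Big)^2\le C\eta_0^2k^{-2/5}. \tag{23}$$

The corrected iterates $y_k=h_k+N_k$ satisfy $y_{k+1}=y_k+\eta_ke_k$. Let $u$ interpolate them linearly at times $t_k=\sum_{j<k}\eta_j$, which tend to infinity. For $t\in(t_k,t_{k+1})$, equations (4) and (9) give

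$$L\dot u=w_k(h_k)\ \text{ on }I,\qquad w_k(y)=\frac{\psi'(a_M+y)}{1-\gamma}-\tau_ky.$$

The functions $w_k$ have uniformly bounded first and second derivatives, with $w_k(0)=0$ and $w_k'(0)\le-c$. Thus $yw_k(y)\le-cy^2+C|y|^3$, and Young's inequality yields (17) with uniform constants.

Set $f=w_k(h_k)-w_k(u)$ on this time interval. Then $\|f\|_{L^2(I)}\le C(\|N_k\|+\eta_k\|e_k\|)$. By (10), (22) and (23),

$$\mathbb E\mathcal D\le\mathbb E\|N_1\|^2+C\sum_k\eta_k\,\mathbb E\big(\|e_k\|^2+\|N_k\|^2\big)\le C(\Gamma+\eta_0^2).$$

Choose $M$ large and $\eta_0$ small so that the right side is at most $c_1\varepsilon^2$. By Markov's inequality, $\mathcal D\le c_1\varepsilon$ with probability at least $1-\varepsilon$.

On this event, Lemma 3 shows that $h_k=u(t_k)-N_k$ tends uniformly to zero on an arc of length at least $1-3\varepsilon$ inside $I$. Hence

$$(1-\gamma)\liminf_k\big(U^*-U(h_k)\big)\ge(1-3\varepsilon)\Gamma.$$

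Together with (22) and $(1-3\varepsilon)/(1+2\varepsilon)\ge1-5\varepsilon$, this proves (16). ∎

## VII. Conclusion

Coupling through a Matérn kernel can carry an optimal action to states where local improvement would never find it. Vanishing weight decay guarantees this propagation. Without it, an interface between modes of similar value can remain pinned forever, even when the objective has no spurious critical point. The results require smooth transition densities and give no convergence rate. Both proofs use the finite smoothness of the kernel, so the corresponding question for the Gaussian kernel remains open.

## Appendix

We collect the regularity facts used above. Assumption 1 is in force, and all functions $V$ satisfy $|V|\le\sup|r|/(1-\gamma)$.

**Lemma 4.**

*(a) Each derivative of $q_V$ is bounded uniformly in $V$. If $V_k\rightharpoonup V$ in $L^2$, then $q_{V_k}\to q_V$ uniformly on $\mathcal S\times\mathbb R^p$, together with each derivative.*

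*(b) We have $\rho_h\ge\min P_0$, and $\rho_h$ and each of its derivatives are bounded uniformly in $h$.*

*(c) The gradient $\nabla U$ is Lipschitz on $\mathcal H$ with a basic constant.*

*Proof.* In (3), action derivatives fall on the Gaussian density, and state derivatives are bounded by assumption. Each fixed derivative of $\bar P(\cdot|s,a)$ in $(s,a)$ ranges over a bounded subset of $C^1(\mathcal S)$, which is precompact in $L^2$. Weak convergence is uniform against a precompact set. This proves (a).

Part (b) follows from $\int\rho_h=1/(1-\gamma)$ and

$$\rho_h=P_0+\gamma\int\bar P(\cdot|s,h(s))\rho_h(s)\,ds.$$

For (c), Gaussian smoothing bounds the first two action derivatives of $q_V$ by basic constants. It also gives

$$\|\bar P(\cdot|s,a)-\bar P(\cdot|s,a')\|_{L^1}\le C|a-a'|,\qquad|\nabla_a(q_V-q_{V'})|\le C\|V-V'\|_\infty.$$

The equations for $V_h$ and $\rho_h$ are $\gamma$-contractions in $L^\infty$ and $L^1$, respectively. Therefore

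$$\|V_h-V_{h'}\|_\infty+\|\rho_h-\rho_{h'}\|_{L^1}\le C\|h-h'\|_\infty,$$

and so $\|\mu_h-\mu_{h'}\|_{L^1}\le C\|h-h'\|_\infty$. Now use (4) and $\|f\|_\infty\le C\|f\|$. ∎

**Lemma 5.** *Let $V_k\rightharpoonup V$ and $s_0\in\mathcal R(V)$. There is a ball $B$ around $s_0$ such that, for all large $k$, every $s\in B$ is regular for $V_k$ with a common constant in (5). The maximizers $\theta_k$ are bounded in $C^{m+1}(B)$.*

*Proof.* Let $\theta$ and $c$ be as in (5) at $s_0$, so that $\nabla_a^2q_V(s_0,\theta)\preceq-2cI$. By Lemma 4, we can choose $R\in(0,1)$ and then $B$ such that, for large $k$ and $s\in B$,

$$\nabla_a^2q_{V_k}(s,a)\preceq-cI\quad(|a-\theta|\le R),\qquad\sup_a|q_{V_k}(s,a)-q_V(s_0,a)|\le cR^2/16.$$

Every action with $|a-\theta|\ge R/2$ is then worse than $\theta$ by at least $cR^2/8$. Strong concavity on $|a-\theta|\le R$ gives a unique global maximizer and (5) with constant $cR^2/8$. The implicit function theorem and Lemma 4 give the derivative bounds. ∎
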